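# A Short Convergence Proof for Robust Structured Regression with the L₂ Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the convergence guarantee for the block descent algorithm of Chi and Chi (2022): the iterates have a limit point, every limit point is stationary, and the iterates converge if there are finitely many stationary points. The proof rests on one inequality. It covers the original step sizes, any numbers of inner iterations, and any nonnegative closed convex penalty. We use two explicit regularity conditions and show that neither can simply be dropped. After a small change to one step size, the guarantee holds without them in all four of the original applications. Complete proofs appear in the supplementary material at the end of this article.

## 1 Introduction

A few outliers can ruin a least squares fit. The L₂E method (Scott, 2001) limits their influence by minimizing an estimate of the integrated squared error. Chi and Chi (2022) combine this criterion with a convex penalty, and they alternate proximal gradient steps in the regression coefficients and in the precision. Their main theoretical result, their Proposition 2, is a convergence guarantee for this algorithm. Such guarantees are usually derived from the theory of algorithm maps or from subdifferential calculus. We show that neither is needed. Our contributions are as follows.

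1) We prove all three assertions of the guarantee in about a page, using only convexity, Taylor's theorem, and the Bolzano–Weierstrass theorem (Proposition 2).
2) The same proof allows a lower semicontinuous penalty in place of a continuous one, and countably many stationary points in place of finitely many.
3) We show that the original step size for the precision can stall the algorithm (Proposition 3), and we give a replacement that cannot.
4) We show that the iterates are bounded for several common penalties that are not coercive (Proposition 4).

Chi and Chi place their regularity conditions and their proof in a supplement that was not available to us. We therefore cannot match our hypotheses to theirs word for word. Instead, we state our conditions in full, show what fails without each, and compare our argument with the general analyses reviewed below.

Section 2 sets up the problem. Section 3 states the algorithm and its guarantee, Section 4 examines the regularity conditions through examples, and Section 5 concludes. Supplement A contains the entire proof of the guarantee and does not depend on Section 4.

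### 1.1 Related Work

Liu et al. (2023) observe that the algorithm can be slow and replace both of its updates. Our concern is the original algorithm, for which two lines of general theory are relevant.

#### 1.1.1 Algorithm maps and surrogate functions

Descent methods in statistics are often analyzed through the monotone convergence theorem of Meyer (1976); see Lange (2016). One verifies that a full iteration is a continuous map, proves strict descent away from its fixed points, and identifies the fixed points with stationary points. A theorem of Ostrowski (1966) then shows that the limit points form a connected set. Razaviyayn et al. (2013) work instead with continuous surrogate functions.

In the present problem, one step size is discontinuous at points where a residual vanishes, so these continuity requirements are not automatic. Our proof never considers the algorithm map or its fixed points. In place of Ostrowski's theorem we use only the crossing argument behind it, applied to a sequence of real numbers.

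#### 1.1.2 Block proximal gradient methods

Bolte et al. (2014), Xu and Yin (2017), Briceño-Arias et al. (2025), and Lauga (2026) study block methods for much larger classes of nonconvex problems. In this literature, convergence of the whole sequence typically comes from a subgradient bound and the Kurdyka–Łojasiewicz inequality.

The closest argument we know is Theorem 2.3 of Xu and Yin (2017), and we follow its outline: decrease, vanishing increments, and passage to the limit. They search a window of iterations for updates of each block and extract a further subsequence on which the Lipschitz constants converge. They then pass to a limiting subproblem and apply subdifferential calculus. The main difference is that we write down a linear optimality inequality *before* taking limits, and apply it to the two steps adjacent to an outer iterate. Stationarity follows by adding two inequalities. Xu and Yin also assume that the Lipschitz constants are bounded above and away from zero. We need only a local form of the upper bound.

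The inequality we use and the resulting descent estimate are standard (Beck, 2017, Theorem 6.39 and Lemma 10.4), and we rederive both. The gain in our main proof is one of economy, not a new technique.

## 2 The L₂E regression problem

Let $y\in\mathbb R^n$ be the response, and let $X\in\mathbb R^{n\times p}$ be a nonzero design matrix with rows $x_i^{\mathsf T}$ and largest singular value $\sigma$. For coefficients $\beta$ and precision $\tau$, write $\theta=(\beta,\tau)$ and

$$r=y-X\beta,\qquad s_i=\tau|r_i|,\qquad w_i=e^{-s_i^2/2},\qquad c=\sqrt{2/\pi}.$$

The L₂E loss is the smooth function

$$h(\beta,\tau)=\frac{\tau}{2\sqrt\pi}-\frac{c\tau}{n}\sum_{i=1}^n w_i,$$

with partial derivatives

$$\nabla_\beta h=-\frac{c\tau^3}{n}\sum_{i=1}^n w_ir_ix_i,\qquad \partial_\tau h=\frac1{2\sqrt\pi}-\frac cn\sum_{i=1}^n w_i(1-s_i^2).\tag{1}$$

Let the penalty $\phi:\mathbb R^p\to[0,\infty]$ be convex, lower semicontinuous, and finite somewhere. Let $T=[\tau_{\min},\tau_{\max}]$ with $0<\tau_{\min}\le\tau_{\max}<\infty$, and let $\iota_T$ equal $0$ on $T$ and $\infty$ elsewhere. The objective is

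$$\ell(\beta,\tau)=h(\beta,\tau)+\phi(\beta)+\iota_T(\tau).$$

Note that $\ell\ge-c\tau_{\max}$. A point is *(first order) stationary* if $\ell$ is finite there and all its directional derivatives there are nonnegative. These derivatives exist in the extended reals because $\ell$ is the sum of a smooth function and a convex one. Norms without subscripts are Euclidean.

## 3 Convergence framework

Chi and Chi (2022) base their step sizes on the constants

$$L_\beta(\tau)=\frac{c\tau^3\sigma^2}{n},\qquad L_\tau(\beta)=\frac{3c}{n\sqrt e}\,\frac{\|r\|^2}{\rho},\qquad\text{where }\rho=\min_{i:\,r_i\ne0}|r_i|.$$

The second formula is undefined when $r=0$, and we let $L_\tau$ be any fixed positive number in that case. We do not need the Lipschitz property of these constants, only the following upper bounds on curvature.

**Proposition 1.** *For all $\beta$ and all $\tau\ge0$,*

$$\nabla^2_\beta h\preceq L_\beta(\tau)I\qquad\text{and}\qquad \partial_\tau^2h\le M(\beta):=\frac{3c}{n\sqrt e}\|r\|_1\le L_\tau(\beta).$$

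The proof is a short calculation, given in Supplement A.

### 3.1 The algorithm and its guarantee

A *step* changes one block, $\beta$ or $\tau$, and holds the other fixed. Let $f$ denote $h$ as a function of the active block, and let $g$ be the penalty on that block, $\phi$ or $\iota_T$. The proximal gradient step with constant $L$, that is, with step size $1/L$, moves the block from $v$ to

$$v^+=\arg\min_z\;\Big\{g(z)+\langle\nabla f(v),z-v\rangle+\frac L2\|z-v\|^2\Big\}.\tag{2}$$

> **Algorithm 1** (Chi and Chi, 2022). Fix $N_\beta,N_\tau\ge1$ and $\theta^{(0)}$. For $k=0,1,2,\ldots$:
>
> 1. With $\tau=\tau^{(k)}$, take $N_\beta$ steps from $\beta^{(k)}$ with constant $L_\beta(\tau^{(k)})$ to obtain $\beta^{(k+1)}$.
> 2. With $\beta=\beta^{(k+1)}$, take $N_\tau$ steps from $\tau^{(k)}$ with constant $L_\tau(\beta^{(k+1)})$ to obtain $\tau^{(k+1)}$.

We assume $\ell(\theta^{(0)})<\infty$. This loses nothing, since any start with $\tau^{(0)}>0$ reaches such a point in one iteration. The regularity conditions are the following.

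- **(R1)** The sublevel set $S=\{\theta:\ell(\theta)\le\ell(\theta^{(0)})\}$ is bounded.
- **(R2)** The constants $L_\tau(\beta^{(k)})$ are bounded along each convergent subsequence of $\theta^{(k)}$.

Condition (R1) holds whenever $\phi$ is coercive. Condition (R2) holds if the step sizes are bounded away from zero, or if $L_\tau$ is continuous on $S$, or if no residual vanishes at a limit point.

**Proposition 2.** *Let $N_\beta,N_\tau\ge1$ be arbitrary, and let $\theta^{(k)}$ be the iterates of Algorithm 1.*

*(a) Under (R1), the iterates have a limit point.*

*(b) Under (R2), every limit point is stationary.*

*(c) Under (R1) and (R2), if $\ell$ has finitely or countably many stationary points, then the iterates converge to one of them.*

The proof is given in Supplement A.

**Remark.** The proof uses (R1) only to produce one limit point, and it uses (R2) one subsequence at a time. Even without either condition, it therefore shows that a limit point is stationary unless it fits some observation exactly.

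### 3.2 Intuition for the proof

Every step satisfies, for every test point $z$,

$$g(v^+)\le g(z)+\big\langle\nabla f(v)+L(v^+-v),\;z-v^+\big\rangle.\tag{3}$$

Testing at $z=v$ shows that the objective falls by a multiple of the squared length of the step, so the lengths tend to zero. Testing at a fixed $z$ and taking limits removes the term $L(v^+-v)$, and what remains is stationarity in the active block.

Each outer iterate after the start is the end of a $\tau$-step and the beginning of a $\beta$-step. These two steps certify both blocks, whatever the values of $N_\beta$ and $N_\tau$.

### 3.3 Practical considerations

We recommend replacing $L_\tau(\beta)$ in Algorithm 1 by $M(\beta)$, with the same convention at $r=0$. This costs no more to compute and never gives a smaller step size. Apart from (R2), the proof requires of the constant for a $\tau$-step only that it be positive and at least $M(\beta)$. Proposition 2 therefore holds for the modified algorithm. Since $M$ is bounded on bounded sets, (R2) is then automatic.

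## 4 Examples concerning the regularity conditions

### 4.1 A stalled precision

If a residual approaches zero geometrically without reaching it, the step sizes $1/L_\tau$ can have a finite sum. The precision may then stop short of a stationary value.

**Proposition 3.** *Let $X=(1,1,1)^{\mathsf T}$, $y=(-1,0,1)^{\mathsf T}$, $\phi(\beta)=\beta^2$, and $T=[1/4,1/2]$. The only stationary point is $(0,1/2)$. For any $N_\beta$ and $N_\tau$, Algorithm 1 started at $(1/N_\tau,1/4)$ has $\tau^{(k)}\le11/28$ for all $k$. Hence none of its limit points is stationary.*

The proof is given in Supplement B. Here the penalty is smooth, convex, nonnegative, and coercive, and the design has full rank. These properties thus cannot substitute for (R2), and any valid set of regularity conditions must exclude this example.

### 4.2 Penalties that are not coercive

Condition (R1) cannot simply be deleted either. Take $n=p=1$, $X=1$, $y=0$, and $\phi(\beta)=Ce^{-\beta}$. By (1), $e^\beta\,\partial_\beta h$ is bounded above on $\mathbb R\times T$. For large $C$ we therefore have $\partial_\beta\ell<0$ throughout $\mathbb R\times T$, and there is no stationary point. Condition (R2) holds because $L_\tau=M$ when $n=1$ and $r\ne0$. By Proposition 2(b), there is no limit point.

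For the usual penalties, however, (R1) is unnecessary. Call $\phi$ *retractive* if

$$\|b_m\|\to\infty,\quad \frac{b_m}{\|b_m\|}\to u,\quad \sup_m\phi(b_m)<\infty\quad\Longrightarrow\quad \phi(b_m-u)\le\phi(b_m)\ \text{ for all large }m.$$

We adapt this notion from work on the existence of minimizers (Auslender and Teboulle, 2003; Bertsekas and Tseng, 2007). Two families have the property.

- Let $\phi$ be any norm of $D\beta$ for a matrix $D$. Then $Db_m$ is bounded, so $Du=0$ and $\phi(b_m-u)=\phi(b_m)$.
- Let $\phi$ be the indicator of a nonempty polyhedron. Each defining constraint $a^{\mathsf T}\beta\le d$ has $a^{\mathsf T}u\le0$. If $a^{\mathsf T}u=0$, subtracting $u$ does not affect it. Otherwise $a^{\mathsf T}b_m\to-\infty$, so $b_m-u$ eventually satisfies it.

These families include the penalties in all four applications of Chi and Chi (2022): multiple linear, isotonic, convex, and $\ell_1$ penalized regression.

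**Proposition 4.** *If $\phi$ is retractive, then the iterates are bounded, whether the $\tau$-steps use $L_\tau$ or $M$. Consequently, Proposition 2 holds without (R1).*

The proof, in Supplement C, is one more use of (3). The result is in the spirit of Meshulam's (1996) theorem that successive projections onto finitely many affine subspaces remain bounded; see also Bauschke and Tung (2026). Those proofs use induction on the dimension or on the number of subspaces, which ours does not need.

## 5 Discussion

The convergence guarantee for L₂E block descent follows from two curvature bounds and the optimality inequality for a single step. Writing the argument this way also shows where regularity enters: the coefficients must not escape to infinity, and the step size for the precision must not collapse.

Retractive penalties rule out the first failure, and using $M$ in place of $L_\tau$ rules out the second. With that change, all three assertions hold in the four original applications for every response, nonzero design, and starting point. We make no claim about rates, or about convergence of the whole sequence when the stationary points are uncountable.

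## SUPPLEMENTARY MATERIAL

### A. Proof of the convergence guarantee

**Proof of Proposition 1.** Differentiating (1) gives

$$\nabla_\beta^2h=\frac{c\tau^3}{n}\sum_i w_i(1-s_i^2)\,x_ix_i^{\mathsf T},\qquad \partial_\tau^2h=\frac cn\sum_i|r_i|\,s_iw_i\,(3-s_i^2).$$

The first bound follows from $w_i(1-s_i^2)\le1$ and $X^{\mathsf T}X\preceq\sigma^2I$. The other two follow from $0\le s_iw_i\le e^{-1/2}$ and $|r_i|\le r_i^2/\rho$. ∎

**Proof of Proposition 2.** We may assume that the constants $L$ are bounded away from zero. For a $\beta$-step, $L\ge L_\beta(\tau_{\min})>0$. For a $\tau$-step, (1) gives $f'(0)=-\kappa$, where $\kappa=c-1/(2\sqrt\pi)>0$. Since $f''\le L$ on $[0,\infty)$, we get $\tau-f'(\tau)/L\ge\kappa/L$. The step projects this number onto $T$, so every positive $L$ with $M\le L\le\kappa/\tau_{\max}$ yields $\tau^+=\tau_{\max}$. Replacing $L_\tau$ by $\max\{L_\tau,\kappa/\tau_{\max}\}$ therefore affects neither the iterates nor (R2).

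To obtain (3), compare the minimizer $v^+$ in (2) with $v^++\epsilon(z-v^+)$. Bound $g$ at the latter point by $(1-\epsilon)g(v^+)+\epsilon g(z)$, divide by $\epsilon$, and let $\epsilon\downarrow0$.

*(a)* Taylor's theorem and Proposition 1 give

$$f(v^+)\le f(v)+\langle\nabla f(v),v^+-v\rangle+\frac L2\|v^+-v\|^2.$$

Adding (3) with $z=v$ shows that each step lowers $\ell$ by at least $\frac L2\|v^+-v\|^2$. Thus the iterates stay in $S$, and under (R1) they have a limit point. Moreover, $\ell$ is bounded below, so with or without (R1),

$$\|v^+-v\|\to0\quad\text{along the sequence of all steps.}\tag{4}$$

*(b)* Let $\theta^{(k)}\to\bar\theta=(\bar\beta,\bar\tau)$ along a subsequence. Consider the $\beta$-step that leaves $\theta^{(k)}$ and the $\tau$-step that arrives at it. By (4), the endpoints of both steps tend to $\bar\theta$. Their constants are $L_\beta(\tau^{(k)})\le L_\beta(\tau_{\max})$ and $L_\tau(\beta^{(k)})$, which is bounded by (R2). Hence $L(v^+-v)\to0$ in both. Since $\nabla h$ is continuous and $g$ is lower semicontinuous, (3) gives in the limit

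$$\phi(\bar\beta)\le\phi(\beta)+\langle\nabla_\beta h(\bar\theta),\beta-\bar\beta\rangle,\qquad \iota_T(\bar\tau)\le\iota_T(\tau)+\partial_\tau h(\bar\theta)(\tau-\bar\tau)$$

for all $\theta=(\beta,\tau)$. In particular, $\ell(\bar\theta)$ is finite. Adding the two inequalities yields

$$\ell(\theta)-\ell(\bar\theta)\ \ge\ h(\theta)-h(\bar\theta)-\langle\nabla h(\bar\theta),\theta-\bar\theta\rangle\ =\ o(\|\theta-\bar\theta\|),$$

so every directional derivative of $\ell$ at $\bar\theta$ is nonnegative.

*(c)* Let $\bar\theta$ be a limit point and put $a_k=\|\theta^{(k)}-\bar\theta\|$. Then $\liminf a_k=0$. An iteration consists of $N_\beta+N_\tau$ steps, so (4) gives $a_{k+1}-a_k\to0$.

Suppose $\limsup a_k>0$, and take any $\delta$ with $0<\delta<\limsup a_k$. There are infinitely many $k$ with $a_k\le\delta<a_{k+1}$, and $a_k\to\delta$ along them. Hence some limit point lies at distance exactly $\delta$ from $\bar\theta$, and it is stationary by (b). Varying $\delta$ gives uncountably many stationary points, a contradiction. Therefore $\theta^{(k)}\to\bar\theta$, which is stationary by (b). ∎

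### B. Proof of Proposition 3

Write $L=L_\beta(\tau)=c\tau^3\le1/8$. We have $-1<w_i(1-s_i^2)\le1$, with equality only when $r_i=0$. The three residuals are distinct, so the Hessian formula in Supplement A gives $|\partial_\beta^2h|<L$. Since $h$ is even in $\beta$,

$$|\partial_\beta h|<L|\beta|\qquad\text{for }\beta\ne0.\tag{5}$$

Thus $\partial_\beta\ell=2\beta+\partial_\beta h$ vanishes exactly at $\beta=0$. There $s_i\le1/2$, so $w_i(1-s_i^2)>1/2$ and $\partial_\tau h<1/(2\sqrt\pi)-c/2<0$. The only stationary point is therefore $(0,1/2)$.

By (2) and (5), a $\beta$-step from $\beta>0$ gives

$$\beta^+=\frac{L\beta-\partial_\beta h}{L+2}\in(0,\beta/8).$$

Hence $0<\beta^{(k)}<8^{-k}/N_\tau$ for $k\ge1$. At these points $\rho=\beta^{(k)}$ and $\|r\|^2\ge2>\sqrt e$, so $L_\tau(\beta^{(k)})>c/\beta^{(k)}$. By (1), $-\partial_\tau h<c$. Each of the $N_\tau$ steps from $\tau^{(k-1)}$ to $\tau^{(k)}$ therefore raises $\tau$ by less than $\beta^{(k)}$, and

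$$\tau^{(k)}\le\frac14+\sum_{j\ge1}8^{-j}=\frac{11}{28}.\qquad∎$$

### C. Proof of Proposition 4

Let $b_0,b_1,\ldots$ be the successive values of $\beta$, including the inner iterates. By the descent property and (4), the values $\phi(b_j)$ and the increments $b_j-b_{j-1}$ are bounded. Suppose that the $b_j$ are unbounded. Then we can let $m\to\infty$ through indices for which

$$R_m:=\|b_m\|=\max_{i\le m}\|b_i\|\to\infty\qquad\text{and}\qquad b_m/R_m\to u.$$

Let $j=j(m)\le m$ be the first index with $\langle u,b_j\rangle\ge\langle u,b_m\rangle$. Since $\langle u,b_m\rangle\to\infty$, for large $m$ we have $j\ge1$ and

$$\langle u,b_j-b_{j-1}\rangle>0.\tag{6}$$

The inequalities $\|b_j\|\le\|b_m\|$ and $\langle u,b_j\rangle\ge\langle u,b_m\rangle$ give $\|b_j/R_m-u\|\le\|b_m/R_m-u\|$. Thus both $b_j/R_m$ and $b_{j-1}/R_m$ tend to the unit vector $u$. This has two consequences for large $m$.

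First, retractiveness gives $\phi(b_j-u)\le\phi(b_j)$. Second, the residuals at $b_{j-1}$ satisfy $r_i/R_m\to-x_i^{\mathsf T}u$, so $r_i\,x_i^{\mathsf T}u\le0$ for every $i$. By (1), the step from $b_{j-1}$ to $b_j$ then has $\langle\nabla f(b_{j-1}),u\rangle\ge0$.

Applying (3) to this step with $z=b_j-u$, and using (6), we obtain

$$\phi(b_j)\le\phi(b_j-u)-\langle\nabla f(b_{j-1}),u\rangle-L\langle b_j-b_{j-1},u\rangle<\phi(b_j),$$

a contradiction. The iterates are therefore bounded and have a limit point, which is all that (R1) was used for. ∎

## References

Auslender, A., and Teboulle, M. (2003), *Asymptotic Cones and Functions in Optimization and Variational Inequalities*, Springer.

Bauschke, H. H., and Tung, T. T. (2026), "Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces," arXiv:2602.00544.

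Beck, A. (2017), *First-Order Methods in Optimization*, SIAM.

Bertsekas, D. P., and Tseng, P. (2007), "Set intersection theorems and existence of optimal solutions," *Mathematical Programming*, 110, 287–314.

Bolte, J., Sabach, S., and Teboulle, M. (2014), "Proximal alternating linearized minimization for nonconvex and nonsmooth problems," *Mathematical Programming*, 146, 459–494.

Briceño-Arias, L., Gonçalves, P., Lauga, G., Pustelnik, N., and Riccietti, E. (2025), "A flexible block-coordinate forward-backward algorithm for non-smooth and non-convex optimization," arXiv:2510.26477.

Chi, J. T., and Chi, E. C. (2022), "A user-friendly computational framework for robust structured regression with the L₂ criterion," *Journal of Computational and Graphical Statistics*, 31, 1051–1062; arXiv:2010.04133.

Lange, K. (2016), *MM Optimization Algorithms*, SIAM.

Lauga, G. (2026), "A block-coordinate descent framework for non-convex composite optimization. Application to sparse precision matrix estimation," arXiv:2601.21467.

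Liu, X., Chi, E. C., and Lange, K. (2023), "A sharper computational tool for L₂E regression," *Technometrics*, 65, 117–126; arXiv:2203.02993.

Meshulam, R. (1996), "On products of contractions," *Discrete Mathematics*, 154, 307–310.

Meyer, R. R. (1976), "Sufficient conditions for the convergence of monotonic mathematical programming algorithms," *Journal of Computer and System Sciences*, 12, 108–121.

Ostrowski, A. M. (1966), *Solution of Equations and Systems of Equations*, 2nd ed., Academic Press.

Razaviyayn, M., Hong, M., and Luo, Z.-Q. (2013), "A unified convergence analysis of block successive minimization methods for nonsmooth optimization," *SIAM Journal on Optimization*, 23, 1126–1153.

Scott, D. W. (2001), "Parametric statistical modeling by minimum integrated square error," *Technometrics*, 43, 274–285.

Xu, Y., and Yin, W. (2017), "A globally convergent algorithm for nonconvex optimization based on block coordinate update," *Journal of Scientific Computing*, 72, 700–734. Theorem numbering follows arXiv:1410.1386.
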